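\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rk}{rk}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\RC}{\pi_{RC,q}}

\title{Query lower bounds for sampling matroid independent sets\\ and random clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

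\begin{document}
\maketitle

\begin{abstract}
We show that sampling a uniform independent set of an $n$-element matroid within total variation distance $\eps$ requires $\Omega\big(n\log(1/\eps)/(\log\log(1/\eps))^3\big)$ independence queries, for every $\eps$ between $e^{-n/\log n}$ and a small constant. Here queries are counted on the longest execution, not in expectation. In this measure, and for $\eps\le 1/n$ in this range, the sampler of Chen, Guo, Zhang, and Zou is optimal up to the doubly logarithmic factor. The bound survives if the algorithm may also track ranks under insertions and deletions, and a similar bound holds for the random cluster model with any fixed $0\le q<1$. For any fixed $q>1$, sampling the random cluster model with constant error takes at least $n^{2-o(1)}$ of these operations, even in expectation. For $q=1+n^{-\beta}$, near-linearly many operations suffice exactly when $\beta\ge 1/2$.
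\end{abstract}

\section{Introduction}

Consider a matroid $\M=([n],\I)$ with rank function $\rk$, and write $\mu_\M$ for the uniform distribution on $\I$. We ask how often an algorithm must consult an oracle for $\M$ in order to draw one sample from $\mu_\M$. An \emph{$\eps$-sampler} is a randomized algorithm whose output, on every matroid with ground set $[n]$, is within total variation (TV) distance $\eps$ of the target distribution.

The known samplers rest on the down-up walk. Its rapid mixing was proved by Anari, Liu, Oveis Gharan, and Vinzant~\cite{ALOV19}, and the mixing time was sharpened in~\cite{CGM21,ALOVV21}. Chen, Guo, Zhang, and Zou~\cite{CGZZ24} implemented each step of a polarized version of the walk by rejection sampling. This gives an $\eps$-sampler for $\mu_\M$ with $O(n\log(n/\eps))$ independence queries in expectation.

Say that an algorithm has \emph{budget} $T$ if no execution uses the oracle more than $T$ times. The sampler of~\cite{CGZZ24} can be given budget $O(n\log(n/\eps))$ as well. Indeed, it needs $K=O(n\log(n/\eps))$ accepted proposals, and each proposal is accepted with probability at least $1/2$. Stopping after $4K$ proposals therefore adds at most $e^{-K/2}$ to the error.

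The product of $n$ and $\log(1/\eps)$ is natural for a Markov chain with relaxation time of order $n$. However, lower bounds on mixing times, such as that of Hayes and Sinclair~\cite{HS07}, say nothing about other algorithms, and one might hope for a budget like $O(n+\log(1/\eps))$. Superlinear query lower bounds are known for other tractable matroid problems. Blikstad, Mukhopadhyay, Nanongkai, and Tu~\cite{BMNT23} proved an $\Omega(n\log n)$ bound for deterministic matroid intersection. Aprile and Ronco~\cite{AR26} proved a randomized $\Omega(n\log n)$ bound for finding the connected components, by counting possible outputs. Counting outputs cannot give such a bound for a sample, which has only $n$ bits. We know of no earlier superlinear lower bound for sampling with an independence oracle.

Our bounds hold even if the independence oracle is combined with the dynamic rank oracle of~\cite{BMNT23}.

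\begin{definition}\label{def:model}
An algorithm keeps a collection of stored sets, initially only $\varnothing$. An \emph{operation} is one of the following:
\begin{itemize}
\item choose any $S\subseteq[n]$ and learn whether $S\in\I$;
\item choose a stored set, insert or delete one element, store the result as a further set, and learn its rank.
\end{itemize}
Operations may be chosen adaptively, and all other computation is free.
\end{definition}

\begin{theorem}\label{thm:main}
There are constants $c,\eps_0>0$ such that, for all $n\ge3$ and $e^{-n/\log n}\le\eps\le\eps_0$, every $\eps$-sampler for $\mu_\M$ needs a budget of at least
\[
c\cdot\frac{n\log(1/\eps)}{(\log\log(1/\eps))^3}
\]
operations.
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:main}. It rules out a linear budget for any error that tends to zero. At $\eps=1/n$ it places the optimal budget between $\Omega(n\log n/(\log\log n)^3)$ and $O(n\log n)$, and at $\eps=e^{-n/\log n}$ it shows that the optimal budget is $n^2$ up to logarithmic factors.

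The obstruction is a complex zero of a partition function. We take a direct sum of small matroids, each hiding one bit that is expensive to read, and truncate it near the typical size of an independent set. The fraction of independent sets that survive the truncation is about $\Phi(x)$, where $\Phi$ is the Gaussian distribution function and $x$ is a rescaled sum of the hidden bits. A suitable event then has probability about $\Phi(x-\tau)/\Phi(x)$, and this function has a pole in the complex plane. In contrast, the output probabilities of an algorithm with a small budget are close to polynomials that grow slowly away from the real axis. The two cannot agree to high precision.

Hiding information in the non-bases of an almost uniform matroid is a classical device, see for example~\cite{JK82}. The passage to a univariate polynomial is the symmetrization of Minsky and Papert~\cite{MP69}. The idea of evaluating the output probabilities of a simulation at a complex parameter comes from Nacu and Peres~\cite{NP05}, who showed that Bernoulli factories with exponential tails compute analytic functions. Lower bounds in terms of the accuracy have also been proved for continuous sampling with stochastic gradients~\cite{CCDR26}. There the oracle is noisy, whereas ours is exact.

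The second result of~\cite{CGZZ24} concerns the random cluster model. With unit external fields, which we use throughout, this is the distribution
\[
\forall S\subseteq[n],\qquad \RC(S)\propto q^{-\rk(S)}.
\]
For $q=0$ it is read as the uniform distribution on spanning sets. For $0\le q\le1$, the sampler of~\cite{CGZZ24} only tracks the rank of a set under insertions and deletions. Stopped as above, it has a budget of $O(n\log(n/\eps))$ operations. The case $q=1$ needs no operations at all, but for every other $q$ in this range the budget is again nearly optimal at small error.

\begin{theorem}\label{thm:small-q}
Fix $0\le q<1$. There are constants $c,\eps_0>0$ such that, for all $n\ge3$ and $e^{-n/\log n}\le\eps\le\eps_0$, every $\eps$-sampler for $\RC$ needs a budget of at least $c\,n\log(1/\eps)/(\log\log(1/\eps))^5$ operations.
\end{theorem}

Theorem~\ref{thm:small-q} is proved in Section~\ref{sec:small-q}.

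One may also ask whether the restriction $q\le1$ can be lifted. For $q>2$, Goldberg and Jerrum~\cite{GJ12} showed that approximating the partition function is \#BIS-hard already on graphs, using a gadget with two coexisting phases. We use phase coexistence to get a bound that is only polynomial, but is unconditional and applies to every $q>1$.

\begin{theorem}\label{thm:large-q}
For every $Q>1$ there is a constant $C_Q$ such that the following holds for all sufficiently large $n$ and all $1<q\le Q$. Every $\frac1{10}$-sampler for $\RC$ makes, on some matroid, at least
\[
(q-1)^2\,n^2\,e^{-C_Q\sqrt{\log n}}-n
\]
operations in expectation.
\end{theorem}

Together with standard importance resampling, this locates the point at which near-linear sampling ends.

\begin{corollary}\label{cor:threshold}
Fix $\beta\ge0$ and let $q=1+n^{-\beta}$. If $\beta\ge1/2$, then $\RC$ has a $\frac1{10}$-sampler with a budget of $O(n)$ operations. If $\beta<1/2$, then every $\frac1{10}$-sampler makes at least $n^{2-2\beta-o(1)}$ operations in expectation on some matroid.
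\end{corollary}

Both statements are proved in Section~\ref{sec:large-q}.

\begin{remark}\label{rem:scope}
Our results have two limits.
\begin{itemize}
\item Theorems~\ref{thm:main} and~\ref{thm:small-q} concern budgets. They imply that any $\eps/2$-sampler, and in particular any exact sampler, reaches the stated number of operations with probability more than $\eps/2$ on some matroid. They do not give a superlinear bound on the expected cost, or at constant error. We leave both questions open for $q<1$.
\item Definition~\ref{def:model} charges a rank query for the insertions and deletions that build its argument. We do not prove our bounds for an oracle that returns the rank of an arbitrary set at unit cost.
\end{itemize}
\end{remark}

\section{Preliminaries}

Logarithms are natural unless a base is shown. We write $|b|$ for the number of ones in a binary string $b$, and use the convention $0^0=1$.

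\subsection{Matroids from tables}\label{sec:tables}

We refer to~\cite{Oxl11} for direct sums, parallel elements and truncations. Let $0<k<s$. Following Graham and Sloane~\cite{GS80}, classify the $k$-subsets of $[s]$ by their sum modulo $s$. Two distinct sets in one class share at most $k-2$ elements, and some class has at least $\binom sk/s$ members. Let $N$ be the power of $4$ with
\begin{equation}\label{eq:N}
\frac1{4s}\binom sk<N\le\frac1s\binom sk,
\end{equation}
and fix a family $\C$ of $N$ sets from a largest class. A \emph{table} is a string $b\in\{0,1\}^\C$. For every table,
\[
\rk_b(S):=\min\{|S|,k\}-\mathbf 1[S\in\C\text{ and }b_S=1]
\]
is the rank function of a matroid on $[s]$. This is the usual construction of sparse paving matroids~\cite{Knu74}.

All our instances have the following form. The ground set contains disjoint \emph{blocks} $E_1,\dots,E_m$. Each block consists of $s$ classes of $u$ parallel elements, and the remaining $n-msu$ elements are loops. For $S\subseteq[n]$, let $S_i\subseteq[s]$ be the set of classes of $E_i$ that $S$ meets. Given tables $b^1,\dots,b^m$ and an integer $0\le R\le mk$, put
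\begin{equation}\label{eq:matroid}
\rho(S):=\sum_{i=1}^m\rk_{b^i}(S_i),\qquad \rk(S):=\min\{\rho(S),R\}.
\end{equation}
This is a truncation of a direct sum, so it is a matroid, and its rank is $R$. Only the tables will be unknown to the algorithm.

\subsection{Probes}

A \emph{probe} reads one table entry that has not been read before.

\begin{fact}\label{fact:probe}
Suppose an algorithm makes at most $T$ operations on the matroid~\eqref{eq:matroid} and outputs $S$. Then one can simulate it and compute $\rho(S)$ by probes, of which at most $T+m$ return $1$.
\end{fact}
\begin{proof}
For each stored set we record the $m$ summands of $\rho$. An insertion or deletion affects at most one summand, so it needs at most one probe. A set $S'$ is independent if and only if the following two conditions hold. First, it has size at most $R$, contains no loop and no two elements of one class, and meets at most $k$ classes of each block. Second, $b^i_{S'_i}=0$ whenever $S'_i\in\C$. The first condition needs no probe. We check the second entry by entry and stop at the first $1$. Thus each operation uncovers at most one new $1$. Finally, $\rho(S)$ is computed with at most $m$ probes.
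\end{proof}

Suppose a table is uniformly random subject to having exactly $a$ ones. Given the entries read so far, the others are exchangeable. Hence, however the probes are chosen, their answers are distributed as the successive entries of a uniformly random string of length $N$ with $a$ ones. We call such a string an \emph{$a$-deck}. Independent tables correspond to independent decks.

\begin{lemma}\label{lem:deck}
Let $D$ be an integer with $\sqrt N\le D\le N/2$, and let $h=\lfloor N^2/(2^{12}D^2)\rfloor$. The laws of the first $h$ entries of an $(N/2)$-deck and of an $(N/2+D)$-deck have TV distance at most $1/16$. In both decks, each of these entries equals $1$ with probability at least $1/3$ given the earlier ones.
\end{lemma}
\begin{proof}
Note that $h\le N/2^{12}$. After $j<h$ entries, of which $i$ are ones, the next entry is $1$ with probability $p_0=\frac{N/2-i}{N-j}\in[\frac13,\frac23]$ in the first deck and $p_1=p_0+\frac D{N-j}$ in the second. The Kullback--Leibler divergence of the second conditional law from the first is at most $\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le18D^2/N^2$. By the chain rule and Pinsker's inequality, the TV distance is at most $3D\sqrt h/N\le3/64$.
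\end{proof}

\subsection{Entire functions}

The Gaussian distribution function extends to the entire function $\Phi(x)=\frac12+\frac1{\sqrt{2\pi}}\int_0^xe^{-v^2/2}\,dv$.

\begin{fact}\label{fact:zero}
There are $\zeta\in\mathbb C$ and $\tau\in(0,1)$ with $\Phi(\zeta)=0$ and $\Phi(\zeta-\tau)\ne0$.
\end{fact}
\begin{proof}
The function $\Phi$ has finite order. If it had no zero, then by Hadamard's factorization theorem $\log\Phi$ would be a polynomial on the real line. But $\log\Phi$ is not constant and tends to $0$ at $+\infty$. So a zero $\zeta$ exists, and $\tau$ exists because zeros are isolated.
\end{proof}

We fix $\zeta$ and $\tau$ from now on, and put $r_0:=|\zeta|+1$ and $r:=2r_0+3$. We also need a standard interpolation estimate.

\begin{lemma}\label{lem:interpolation}
Let $H$ be entire with $|H(x)|\le M$ for $|x|\le r$, and let $\ell\ge1$. Suppose that $|H|\le\delta$ at $\ell+1$ equally spaced points of $[-1,1]$, whose spacing is at least $1/(2\ell)$. Then for $|x|\le r_0$,
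\[
|H(x)|\le\big(4e(r_0+1)\big)^\ell\,\delta+2^{-\ell}M.
\]
\end{lemma}
\begin{proof}
Let $G$ be the polynomial of degree at most $\ell$ that agrees with $H$ at the given points $x_0,\dots,x_\ell$. Lagrange's formula gives
\[
|G(x)|\le\delta\sum_{j=0}^\ell\frac{(r_0+1)^\ell(2\ell)^\ell}{j!\,(\ell-j)!}=\delta\,\frac{(4\ell(r_0+1))^\ell}{\ell!}\le\big(4e(r_0+1)\big)^\ell\delta.
\]
Hermite's formula for the remainder is
\[
H(x)-G(x)=\frac1{2\pi\ii}\oint_{|z|=r}\frac{H(z)}{z-x}\prod_{j=0}^\ell\frac{x-x_j}{z-x_j}\,dz.
\]
Each factor of the product has modulus at most $(r_0+1)/(r-1)=1/2$, and $r/(r-r_0)\le2$. So the remainder has modulus at most $2^{-\ell}M$.
\end{proof}

\section{Our lower bound}\label{sec:main}

This section proves Theorem~\ref{thm:main}. In Section~\ref{sec:poly} we turn an algorithm with a small budget into a polynomial of slow growth. In Section~\ref{sec:zero} we show that such a polynomial cannot approximate the tail probabilities of a truncated sum. Section~\ref{sec:instances} chooses the parameters and combines the two. Here and in Section~\ref{sec:small-q} we take $u=1$, so that each block is a copy of $[s]$.

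\subsection{From samplers to polynomials}\label{sec:poly}

Fix $s,k,m$ and $R$. A table has \emph{type} $0$ if it has $N/2$ ones, and type $1$ if it has $N/2+\sqrt N$ ones. For $a\in\{0,\dots,m\}$, we define a random matroid $\M_a$ of the form~\eqref{eq:matroid}. First choose $y\in\{0,1\}^m$ uniformly subject to $|y|=a$. Then choose each $b^i$ independently and uniformly among the tables of type $y_i$.

Call a polynomial $P$ \emph{tame} if
\begin{equation}\label{eq:tame}
|P(z)|\le\exp\big(8(\operatorname{Im}z)^2/m\big)\qquad\text{whenever }|\operatorname{Re}z-m/2|\le m/8.
\end{equation}

\begin{lemma}\label{lem:poly}
Let $N\ge2^{20}$ and $U\subseteq\mathbb Z$. Consider an algorithm with budget $T\le2^{-19}mN$ that outputs a set $S$. There is a tame polynomial $P$ such that for all $a\in\{0,\dots,m\}$, on input $\M_a$,
\[
\big|P(a)-\Pr[\rho(S)\in U]\big|\le2e^{-m/128}.
\]
The probability is over both $\M_a$ and the coins of the algorithm.
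\end{lemma}
\begin{proof}
We first build a randomized decision tree that reads bits of $y$. Apply Lemma~\ref{lem:deck} with $D=\sqrt N$, so that $h=N/2^{12}\ge256$. Independently for each $i$, the tree draws one deck of each type, coupled so that their first $h$ entries differ with probability at most $1/16$. If they do differ, we call $i$ \emph{bad}. The tree reads $y_i$ for all bad $i$. It then runs the simulation of Fact~\ref{fact:probe}, answering the probes to $b^i$ from the $i$th deck of type $y_i$. If $i$ is not bad, the first $h$ answers do not depend on $y_i$, so the tree reads $y_i$ only when $b^i$ receives its $(h+1)$st probe. The tree accepts if $\rho(S)\in U$. For each fixed $y$, this simulates exactly the run of the algorithm on random tables of types $y$.

We claim that for each fixed $y$, the tree reads more than $m/4$ bits with probability at most $2e^{-m/128}$. By Hoeffding's inequality, more than $m/8$ indices are bad with probability at most $e^{-m/128}$. Call a probe \emph{early} if it is among the first $h$ probes to its table, and let $K=mh/8$. Given the previous answers and the coins of the algorithm, an early probe returns $1$ with probability at least $1/3$. On the other hand, the number of probes that return $1$ is at most $T+m\le mh/128+mh/256\le K/6$. So the probability of making $K$ or more early probes is at most
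\[
\Pr[\mathrm{Bin}(K,1/3)\le K/6]\le e^{-K/18}\le e^{-m/128}.
\]
If there are fewer than $K$ early probes, then fewer than $m/8$ tables receive more than $h$ probes. This proves the claim.

Make the tree reject instead of reading more than $m/4$ bits, and let $P(a)$ be its acceptance probability on a uniform $y$ with $|y|=a$. By the claim, $P$ satisfies the required approximation. It remains to show that $P$ is given by a tame polynomial. Tameness is preserved by convex combinations, so we may assume that the tree is deterministic and reads no bit twice.

A leaf whose path sees $j$ ones and $l$ zeros is reached with probability
\[
p(a)=\frac{\prod_{i=0}^{j-1}(a-i)\prod_{i=0}^{l-1}(m-a-i)}{\prod_{i=0}^{j+l-1}(m-i)},\qquad j+l\le m/4.
\]
The sum of these polynomials over all leaves equals $1$ at $m+1$ points, hence identically. Let $z=v+\ii v'$ with $v,v'$ real and $|v-m/2|\le m/8$. At $v$, every linear factor of the numerator is at least $m/8$. Therefore $p(v)>0$ and
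\[
|p(z)|\le p(v)\big(1+64v'^2/m^2\big)^{m/8}\le p(v)\,e^{8v'^2/m}.
\]
Summing over the accepting leaves gives~\eqref{eq:tame}.
\end{proof}

\subsection{A zero of the partition function}\label{sec:zero}

Each block will contribute an integer random variable whose law depends only on the type of its table. We isolate the properties of the two laws that we need.

\begin{definition}\label{def:regular}
Let $\nu_0,\nu_1$ be distributions on $\{-s,\dots,s\}$, with means $\theta_0,\theta_1$ and variances $\sigma_0^2,\sigma_1^2$. Put $\gamma:=\theta_1-\theta_0$. The pair is \emph{regular} if
\begin{itemize}
\item $\nu_y(0)\ge\frac12+\frac1s$ and $\nu_y(\{-1,1\})\ge\frac1s$ for $y=0,1$;
\item $\gamma\ne0$ and $\|\nu_1-\nu_0\|_1\le s|\gamma|$.
\end{itemize}
\end{definition}

Given a regular pair and $m$, define $\sigma>0$, $t$, $\Delta$ and $J$ by
\begin{equation}\label{eq:params}
\sigma^2=\frac{\sigma_0^2+\sigma_1^2}2,\qquad t=\frac{\sigma^2}{\gamma^2},\qquad\Delta=\frac{\sigma\sqrt m}\gamma,\qquad J=\Big\lceil\frac{m(\theta_0+\theta_1)}2\Big\rceil.
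\end{equation}
Note that $\Delta^2=tm$. Let $W_a$ be a sum of $m$ independent variables, of which $a$ have law $\nu_1$ and the others have law $\nu_0$. For a fixed $\kappa\in[0,1)$, put
\begin{equation}\label{eq:AZ}
Z_a:=\E\big[\kappa^{\max\{J-W_a,0\}}\big],\qquad A_a:=\Pr\big[W_a\ge J+\tau\sigma\sqrt m\big].
\end{equation}
If the law of $W_a$ is reweighted by $\kappa^{\max\{J-W_a,0\}}$, then $Z_a\le1$ is the partition function, and the event in~\eqref{eq:AZ} gets probability $A_a/Z_a$. Call a real number $x$ a \emph{grid point} if $a(x):=m/2+\Delta x$ belongs to $\{0,\dots,m\}$.

\begin{lemma}\label{lem:limit}
Fix $\kappa\in[0,1)$. For every regular pair there are entire functions $Z$ and $A$ with $Z(x)=Z_{a(x)}$ and $A(x)=A_{a(x)}$ at all grid points, such that as $m\to\infty$,
\[
Z(x)\to\Phi(x)\qquad\text{and}\qquad A(x)\to\Phi(x-\tau).
\]
The convergence is uniform over $x$ in any compact subset of $\mathbb C$ and over all regular pairs with $s\le\log^2m$ and $t\le m/4$.
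\end{lemma}
\begin{proof}
Let $\psi_y(\phi)=\sum_j\nu_y(j)e^{\ii j\phi}$ for $\phi\in[-\pi,\pi]$. Regularity gives $\operatorname{Re}\psi_y\ge2/s$, so the principal logarithm $g_y=\log\psi_y$ is smooth. For $x\in\mathbb C$, put
\[
\Psi_x:=\exp\Big(\frac m2(g_0+g_1)+x\Delta(g_1-g_0)\Big).
\]
At a grid point $x$, this is the characteristic function of $W_{a(x)}$. For a nondecreasing $w:\mathbb Z\to[0,1]$, define
\[
\widehat w(\phi):=\sum_{|j|\le ms}w(j)e^{-\ii j\phi},\qquad F_w(x):=\frac1{2\pi}\int_{-\pi}^\pi\widehat w(\phi)\Psi_x(\phi)\,d\phi.
\]
Then $F_w$ is entire, and $F_w(x)=\E[w(W_{a(x)})]$ at grid points. We let $Z$ and $A$ be the functions $F_w$ for $w(j)=\kappa^{\max\{J-j,0\}}$ and $w(j)=\mathbf 1[j\ge J+\tau\sigma\sqrt m]$, respectively.

It suffices to prove convergence along an arbitrary sequence of pairs as in the statement, with $m\to\infty$. In this proof $\tO$ hides fixed powers of $s$. If $Y,Y'$ are independent with law $\nu_y$, then $\Pr[|Y-Y'|=1]\ge1/s$. Hence $1/(2s)\le\sigma^2\le s^2$, and
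\begin{equation}\label{eq:decay}
|\psi_y(\phi)|^2=\E\cos((Y-Y')\phi)\le1-\frac{1-\cos\phi}s\le\exp\Big(-\frac{2\phi^2}{\pi^2s}\Big).
\end{equation}
Since $|\gamma|\le2s$, we have $|\Delta|\to\infty$. Since $t\le m/4$, we have $|\Delta|\le m/2$. So the grid points become dense in $[-1,1]$.

\emph{Convergence at grid points.} Let $x\in[-1,1]$ be a grid point. The mean of $W_{a(x)}$ is $J+x\sigma\sqrt m+O(1)$. Regularity gives $|\sigma_1^2-\sigma_0^2|=\tO(|\gamma|)$, so its variance is $m\sigma^2+\tO(\sqrt m)$. Its summands are bounded by $s$. By the Berry--Esseen theorem, the distribution function of $(W_{a(x)}-J)/(\sigma\sqrt m)$ is uniformly within $o(1)$ of that of a Gaussian with mean $x$ and variance $1$. Thus $A(x)=\Phi(x-\tau)+o(1)$. Moreover,
\[
\Pr[W_{a(x)}\ge J]\le Z(x)\le\Pr[W_{a(x)}\ge J-m^{1/4}]+\kappa^{m^{1/4}},
\]
so $Z(x)=\Phi(x)+o(1)$. Both estimates are uniform in $x$.

\emph{Boundedness on compact sets.} The derivatives of $\psi_y$ of order at most three are $\tO(1)$, and those of $\psi_1-\psi_0$, including order zero, are $\tO(|\gamma|)$. Also,
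\[
g_1-g_0=\int_0^1\frac{\psi_1-\psi_0}{(1-v)\psi_0+v\psi_1}\,dv,
\]
where the denominator has real part at least $2/s$. It follows that $g_y'''=\tO(1)$ and $(g_1-g_0)''=\tO(|\gamma|)$. Write $\xi=\sigma\sqrt m\,\phi$. By Taylor's theorem, on all of $[-\pi,\pi]$,
\begin{equation}\label{eq:taylor}
\operatorname{Re}\frac m2(g_0+g_1)=-\frac{\xi^2}2+\tO(m|\phi|^3),\qquad\Delta(g_1-g_0)=\ii\xi+\tO(\sqrt m\,\phi^2).
\end{equation}
Summation by parts gives $|(1-e^{-\ii\phi})\widehat w(\phi)|\le2$, so $|\widehat w(\phi)|\le\pi/|\phi|$. Therefore
\[
|F_w'(x)|\le\frac12\int_{-\pi}^\pi\frac{|\Delta(g_1-g_0)(\phi)|}{|\phi|}\,|\Psi_x(\phi)|\,d\phi.
\]
Fix $B>0$, let $|x|\le B$, and let $m$ be large. For $|\phi|\le m^{-2/5}$, both error terms in~\eqref{eq:taylor} are $o(1)$, and the fraction in the integrand is at most $2\sigma\sqrt m$. This range contributes at most $2\int_{\mathbb R}e^{-\xi^2/2+B|\xi|}\,d\xi$. For $|\phi|>m^{-2/5}$, the fraction is $\tO(\sqrt m)$, and~\eqref{eq:decay} and~\eqref{eq:taylor} give
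\[
|\Psi_x(\phi)|\le\exp\Big(-\frac{m\phi^2}{\pi^2s}+B\cdot\tO(\sqrt m\,|\phi|)\Big)\le\exp(-m^{1/6}).
\]
This range contributes $o(1)$. So $F_w'$ is bounded on compact sets, uniformly in $m$. The same is true of $F_w$, because its values at grid points lie in $[0,1]$.

By Montel's theorem, every subsequence has a further subsequence along which $Z$ and $A$ converge locally uniformly to entire functions. By the first step, these limits agree with $\Phi(x)$ and $\Phi(x-\tau)$ on $[-1,1]$, and hence everywhere. The lemma follows.
\end{proof}

No rate of convergence is needed in Lemma~\ref{lem:limit}. We use the Gaussian limit only to bound the exact functions and to locate a zero of $Z$. This is why the next bound remains valid far below the error of the central limit theorem.

\begin{proposition}\label{prop:pole}
There is an absolute constant $C$, and for each $\kappa\in[0,1)$ there is an $m_0$, such that the following holds. Let $m\ge m_0$, and consider a regular pair with $s\le\log^2m$ and $1\le t\le m/C$. Then every tame polynomial $P$ satisfies
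\[
\max_{a\in\{0,\dots,m\}}|P(a)Z_a-A_a|>e^{-Ct}.
\]
\end{proposition}
\begin{proof}
Denote the maximum by $\delta$. Define the positive absolute constants $\alpha=|\Phi(\zeta-\tau)|/2$ and $M_0=1+\max_{|x|\le r+1}|\Phi(x)|$. By Lemma~\ref{lem:limit} and Hurwitz's theorem, if $m_0$ is large then $|Z|,|A|\le M_0$ on the disc $|x|\le r$, and $Z$ has a zero $\zeta'$ with $|\zeta'|\le r_0$ and $|A(\zeta')|\ge\alpha$. Consider the entire function
\[
H(x):=P(m/2+\Delta x)\,Z(x)-A(x).
\]
We have $|H(\zeta')|\ge\alpha$, and $|H|\le\delta$ at all grid points. If $C\ge64r^2$, then $r|\Delta|\le m/8$, so tameness gives $|H(x)|\le M:=2M_0e^{8r^2t}$ for $|x|\le r$.

Let $\ell$ be the least positive integer with $2^{-\ell}M\le\alpha/2$. As $t\ge1$, we have $\ell\le C_1t$ for an absolute constant $C_1$. If $C\ge C_1^2$, then $\ell\le\sqrt{tm}=|\Delta|$. Start from a grid point in $[-1,0]$ and move to the right, taking every $\lfloor|\Delta|/\ell\rfloor$-th grid point. The spacing is between $1/(2\ell)$ and $1/\ell$, so the first $\ell+1$ of these points lie in $[-1,1]$. Lemma~\ref{lem:interpolation} now yields
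\[
\alpha\le|H(\zeta')|\le\big(4e(r_0+1)\big)^{C_1t}\delta+\alpha/2.
\]
Hence $\delta>e^{-Ct}$ for a sufficiently large absolute constant $C$.
\end{proof}

\subsection{The hard instances}\label{sec:instances}

Let $s$ be a multiple of $4$ and $k=s/4$. For a table $b$ of type $y$, let $\nu_y$ be the law of $k-|S|$, where $S$ is a uniform independent set of the matroid with rank function $\rk_b$.

\begin{lemma}\label{lem:pair}
For large $s$, the law $\nu_y$ depends only on $y$, the pair $(\nu_0,\nu_1)$ is regular, and $t=\Theta(s^2N)$.
\end{lemma}
\begin{proof}
There are $\binom sk-|b|$ independent sets of size $k$, and $\binom s{k-j}$ of size $k-j$ for $1\le j\le k$. So $\nu_y$ depends only on $y$. We have
\[
\binom s{k-j}\le3^{-j}\binom sk,\qquad\binom s{k-1}\ge\frac14\binom sk,\qquad|b|\le\frac1s\binom sk.
\]
Thus the total number $z_y$ of independent sets lies between $\binom sk$ and $\frac32\binom sk$. It follows that $\nu_y(0)\ge\frac23(1-\frac1s)$, $\nu_y(1)\ge\frac16$ and $\nu_y(j)\le3^{-j}$. This gives the first condition of Definition~\ref{def:regular}, and shows that $\theta_0$ and $\sigma^2$ are $\Theta(1)$.

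Since $z_0=z_1+\sqrt N$, we have $\nu_1(j)-\nu_0(j)=\nu_0(j)\sqrt N/z_1\ge0$ for $j\ge1$. So by~\eqref{eq:N},
\[
\gamma=\frac{\theta_0\sqrt N}{z_1}=\Theta\Big(\frac1{s\sqrt N}\Big),\qquad\|\nu_1-\nu_0\|_1=2\sum_{j\ge1}\big(\nu_1(j)-\nu_0(j)\big)\le2\gamma.
\]
This gives the second condition and the estimate of $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $L=\log(1/\eps)\le n/\log n$. By taking $\eps_0$ small, we may assume that $L$ is large. By Lemma~\ref{lem:pair} and~\eqref{eq:N}, we have $t=2^{\Theta(s)}$, and $t$ changes by a bounded factor when $s$ grows by $4$. For a constant $c_1\in(0,1]$, let $s$ be the largest multiple of $4$ for which $t\le c_1L$, and let $m=\lfloor n/s\rfloor$. Then $s=O(\log L)$ and $m=\Omega(n/\log n)=\Omega(L)$, with implied constants independent of $c_1$. Hence we can fix $c_1$ so small that for all large $L$,
\begin{equation}\label{eq:choice}
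t\le m/C\qquad\text{and}\qquad\eps+2e^{-m/128}\le e^{-Ct}.
\end{equation}
The maximality of $s$ gives $t=\Theta(L)$. For large $L$ we also have $t\ge1$, $N\ge2^{20}$, $m\ge m_0$ and $s\le\log^2m$.

Take $\kappa=0$ and $R=mk-J$. Since $\nu_0$ and $\nu_1$ are supported on $\{0,\dots,k\}$, we have $0\le R\le mk$. Put $W(S)=mk-\rho(S)$, and fix any tables of which $a$ have type $1$ and the others have type $0$. Under the uniform distribution on the independent sets of the untruncated direct sum, the blocks are independent and $W(S)$ has the law of $W_a$. The distribution $\mu_\M$ is obtained by conditioning on $|S|\le R$, that is, on $W(S)\ge J$. Therefore
\begin{equation}\label{eq:target}
\mu_\M\big(W(S)\ge J+\tau\sigma\sqrt m\big)=A_a/Z_a.
\end{equation}
The event in~\eqref{eq:target} has the form $\rho(S)\in U$, where $U$ does not depend on $a$.

Suppose that an $\eps$-sampler has budget at most $2^{-19}mN$. By Lemma~\ref{lem:poly} and~\eqref{eq:target}, there is a tame polynomial $P$ such that for all $a$,
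\[
|P(a)Z_a-A_a|\le|P(a)-A_a/Z_a|\le\eps+2e^{-m/128}.
\]
By~\eqref{eq:choice}, this contradicts Proposition~\ref{prop:pole}. So the budget exceeds
\[
2^{-19}mN=\Omega\Big(\frac ns\cdot\frac t{s^2}\Big)=\Omega\Big(\frac{nL}{\log^3L}\Big).\qedhere
\]
\end{proof}

\section{Random cluster models with \texorpdfstring{$q<1$}{q<1}}\label{sec:small-q}

For the random cluster model we start from a uniformly random subset instead of a uniformly random independent set. Accordingly, we put the tables on the middle layer.

\begin{proof}[Proof of Theorem~\ref{thm:small-q}]
Let $s$ be a large multiple of $4$ and $k=s/2$. For a table $b$ of type $y$, let $\nu_y$ be the law of $\rk_b(S)-k$, where $S$ is a uniform subset of $[s]$. This law depends only on $y$. Put $\eta=2^{-s}\binom sk=\Theta(s^{-1/2})$. For large $s$,
\[
\nu_y(0)=\frac12+\frac\eta2-2^{-s}|b|\ge\frac12+\frac\eta2-\frac\eta s\ge\frac12+\frac1s,\qquad\nu_y(-1)\ge2^{-s}\binom s{k-1}\ge\frac1s.
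\]
The law $\nu_1$ arises from $\nu_0$ by moving mass $2^{-s}\sqrt N$ from $0$ to $-1$. So $\gamma=-2^{-s}\sqrt N$ and $\|\nu_1-\nu_0\|_1=2|\gamma|$, and the pair is regular.

The variable $\min\{|S|-k,0\}$ has second moment $s/8$ and vanishes with probability at least $1/2$. By the Cauchy--Schwarz inequality, its variance lies in $[s/16,s/8]$. It differs from $\rk_b(S)-k$ by at most $1$, so $\sigma^2=\Theta(s)$. By~\eqref{eq:N} we have $2^{-s}N=\Theta(s^{-3/2})$, and hence $\gamma^2=\Theta(1/(s^3N))$. Thus $t=\Theta(s^4N)$.

Again $t=2^{\Theta(s)}$, and $t$ changes by a bounded factor when $s$ grows by $4$. Take $\kappa=q$, and choose $s$ and $m$ as in the proof of Theorem~\ref{thm:main}, with $\eps_0$ small enough that $m\ge m_0$. Then~\eqref{eq:choice} holds, $t=\Theta(L)$ and $s=O(\log L)$. Since $\nu_0$ and $\nu_1$ are supported on $\{-k,\dots,0\}$, the integer $R=mk+J$ lies in $[0,mk]$. With $W(S)=\rho(S)-mk$, the matroid~\eqref{eq:matroid} has
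\[
\RC(S)\propto q^{R-\rk(S)}=q^{\max\{J-W(S),0\}},
\]
and this is also valid for $q=0$. If $a$ tables have type $1$ and the others have type $0$, then $W(S)$ has the law of $W_a$ for a uniform $S\subseteq[n]$. So~\eqref{eq:target} holds with $\RC$ in place of $\mu_\M$. As before, Lemma~\ref{lem:poly} and Proposition~\ref{prop:pole} show that the budget of an $\eps$-sampler exceeds $2^{-19}mN=\Omega(nt/s^5)=\Omega(nL/\log^5L)$.
\end{proof}

\section{Random cluster models with \texorpdfstring{$q>1$}{q>1}}\label{sec:large-q}

For $q>1$ the weight of a set in~\eqref{eq:matroid} is $\max\{q^{-\rho(S)},q^{-R}\}$, and the two terms give two competing phases. We use the same table in every block. A small change in its density is then amplified $m$ times, and decides which phase dominates.

With the blocks of Section~\ref{sec:small-q}, the weight $q^{-\rk_b}$ would make the sets in $\C$ exponentially unlikely in $s$ for fixed $q$, and we would lose a power of $n$. We avoid this by using blocks with $s-k$ small. Parallel elements make the layer $k$ typical for a uniform subset.

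\begin{proof}[Proof of Theorem~\ref{thm:large-q}]
We may assume that $q-1\ge n^{-1/2}$, since otherwise the claimed bound is negative. Implied constants may depend on $Q$. In Section~\ref{sec:tables}, take
\[
u=\big\lceil2\sqrt{\log_2n}\,\big\rceil,\qquad s=u2^u,\qquad k=s-u,\qquad m=\lfloor n/(su)\rfloor,
\]
and let $b^1=\dots=b^m=b$. Then $s=e^{O(\sqrt{\log n})}$ and $\binom sk\ge(s/u)^u\ge n^4$. In particular, $N\ge n^2$ for large $n$.

Let $S\subseteq[n]$ be uniform. The number $X$ of classes of $E_i$ missed by $S$ has law $\mathrm{Bin}(s,u/s)$. Its mode is $u$, so $\Pr[X=u]\ge1/(s+1)$. Let $\omega=\Pr[X=u]/\binom sk$ be the probability that $S_i$ equals a given $k$-set. By~\eqref{eq:N}, we have $N\omega\ge1/(8s^2)$. The variables $Y_i=k-\rk_b(S_i)$ are independent, and $0\le Y_i\le\min\{X,k\}$. The expectation $\E[q^{Y_i}]$ depends only on $a=|b|$. Denoting it by $z(a)$, we have
\begin{equation}\label{eq:z}
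z(a)=z(0)+(q-1)\omega a,\qquad1\le z(a)\le\min\{q^k,\E[q^X]\}\le\min\{q^k,e^{Qu}\}.
\end{equation}
Define
\[
\Gamma:=\frac{(q-1)m}{8s^2e^{Qu}}=(q-1)\,n\,e^{-O(\sqrt{\log n})},\qquad D:=\Big\lceil\frac{N\log(100Q)}\Gamma\Big\rceil.
\]
Since $n^{1/2-o(1)}\le\Gamma\le n\le\sqrt N$, for large $n$ we have $\sqrt N\le D\le N/2$ and $N/D=\Omega(\Gamma)$. Let $a_0=N/2$ and $a_1=N/2+D$. By~\eqref{eq:z},
\[
m\log\frac{z(a_1)}{z(a_0)}\ge m\,\frac{z(a_1)-z(a_0)}{z(a_1)}\ge\frac{\Gamma D}N\ge\log(100Q).
\]
Let $J$ now denote the least integer with $q^J\ge10z(a_0)^m$. Then
\begin{equation}\label{eq:balance}
10\,z(a_0)^m\le q^J\le z(a_1)^m/10.
\end{equation}
By~\eqref{eq:z} this implies $0<J<mk$, so we may take $R=mk-J$.

Put $W(S)=mk-\rho(S)=\sum_iY_i$. Then $\RC(S)\propto q^{\max\{W(S),J\}}$. The average of this weight over a uniform $S$ is at least $\max\{z(|b|)^m,q^J\}$. Hence by~\eqref{eq:balance},
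\begin{align*}
\RC(W>J)&\le z(a_0)^m/q^J\le1/10&&\text{if }|b|=a_0,\\
\RC(W\le J)&\le q^J/z(a_1)^m\le1/10&&\text{if }|b|=a_1.
\end{align*}

Suppose a $\frac1{10}$-sampler makes at most $T$ operations in expectation on every matroid. Consider the following test on $b$. Run the sampler, and reject if it tries to make more than $10T$ operations. Otherwise, accept if its output satisfies $W(S)>J$. The test accepts with probability at most $2/10$ if $|b|=a_0$. By Markov's inequality, it accepts with probability at least $7/10$ if $|b|=a_1$. By Fact~\ref{fact:probe}, it can be carried out with probes to $b$ of which at most $10T+m$ return $1$.

Let $h$ be as in Lemma~\ref{lem:deck}, so that $h=\Omega(\Gamma^2)$, and suppose that $10T+m\le h/6$. Choose $b$ uniformly with $a_0$ ones, or uniformly with $a_1$ ones. In either case, the test makes more than $h$ probes only if at most $h/6$ of the first $h$ answers are ones. This has probability at most $e^{-h/18}\le1/10$. By rejecting in that event, we obtain a test that sees only the first $h$ entries of the deck, and whose acceptance probabilities in the two cases differ by at least $4/10$. This contradicts Lemma~\ref{lem:deck}. Therefore
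\[
T>h/60-m/10\ge(q-1)^2n^2e^{-O(\sqrt{\log n})}-n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
For $\beta<1/2$, apply Theorem~\ref{thm:large-q} with $Q=2$.

For $\beta\ge1/2$ we use importance resampling~\cite{Rub88}. Draw $K=100$ independent uniform sets $S^1,\dots,S^K$, and find their ranks with at most $Kn$ operations. Choose an index $I$ with probability proportional to $q^{-\rk(S^I)}$, and output $S^I$.

Let $f=q^{-\rk}/\E[q^{-\rk}]$ be the density of $\RC$ with respect to the uniform distribution. Changing one element changes the rank by at most one. So the bounded differences inequality~\cite{McD89} gives $\E[e^{v(\rk-\E\rk)}]\le e^{v^2n/8}$ for all real $v$. Together with Jensen's inequality for the denominator, this yields $\E[f^2]\le e^{n\log^2q/2}\le e^{1/2}$.

The joint law of $(S^1,\dots,S^K,I)$ has mass function $2^{-nK}f(S^I)/\sum_jf(S^j)$. Compare it with the law that has mass function $2^{-nK}f(S^I)/K$, under which $S^I$ is distributed exactly as $\RC$. Their TV distance is
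\[
\frac12\,\E\Big|1-\frac1K\sum_{j=1}^Kf(S^j)\Big|\le\frac12\sqrt{\frac{\E[f^2]}K}\le\frac1{10}.\qedhere
\]
\end{proof}

\end{document}
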